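# Tight Bounds on Propagation Delays for Hybrid Distributed Gradient Descent in Two or More Spatial Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much propagation delay the hybrid distributed gradient algorithm of Hendrickson, Hustig-Schultz, Hale, and Sanfelice tolerates when messages are used on arrival. The $N$ agents lie in a cube of diameter $D$ in $\mathbb R^m$, with $m\ge2$ fixed. They broadcast on a shared timer at intervals of at most $\tau$, and each delay equals the distance traveled. Let

$$\Gamma=D\,\alpha_m(N)+\sqrt{D\min\{\tau,D\}}\;N^{\frac{m-1}{2m}},$$

where $\alpha_2(N)=\sqrt{\log N}$ and $\alpha_m(N)=N^{1/2-1/m}$ for $m\ge3$. We prove exponential convergence for every $K$-smooth Polyak–Łojasiewicz (PL) objective when $K(\tau+\Gamma)$ is below a constant depending only on $m$. For large $N$, once it exceeds another such constant, convergence fails on a regular grid for an objective with condition number at most two. The dependence on $N$ disappears if all messages are held until a common deadline. It also disappears for quadratic objectives if broadcasts are at least $D$ apart.

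## 1 Introduction

### 1.1 Motivation

Agents that optimize over long distances can compute continuously, but they receive information only at isolated times. Hendrickson, Hustig-Schultz, Hale, and Sanfelice [1] model this situation as a hybrid system. Each agent moves one block of the decision variable along a partial gradient evaluated at stored values, and a shared timer triggers broadcasts that refresh those values. They prove global exponential stability for $K$-smooth PL objectives when broadcasts are at most $\tau<1/K$ apart. This condition does not involve the number of agents.

Messages in [1] arrive instantly, and the authors remark that delays can be accommodated by adding them to the time between communications. This suggests a condition of the form $K(\tau+D)\le c$ for delays of at most $D$. Such a condition does suffice if all agents apply each broadcast at the same moment. A physical broadcast, however, reaches nearby agents first. We ask how far the guarantee of [1] extends when each message is used as it arrives.

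The answer depends on both the number of agents and the dimension of the space they occupy. Shortly after a broadcast, an agent holds new values from a ball around itself and old values from everywhere else. Its memory therefore identifies its position. A single smooth objective can exploit this to push each agent in a separately chosen direction.

### 1.2 Contributions

For fixed $m\ge2$ and delays equal to Euclidean distances, we obtain the following results.

- If $K(\tau+\Gamma)$ is sufficiently small, every solution converges exponentially on every $K$-smooth PL objective. The rate is independent of $N$ (Theorem 1).
- For large $N$, we construct smooth objectives with an attracting periodic orbit, using a regular grid and a periodic timer. If $D\le\tau$, the orbit is reached from an initial condition at which all agents agree (Theorem 2).
- For large $N$, the sufficient condition is tight up to constants for all $\tau$ and $D$, even among objectives with condition number at most two (Corollary 1).
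- The condition $K(\tau+D)\le1/60$ suffices under a common deadline. It also suffices for quadratic PL objectives when broadcasts are at least $D$ apart (Proposition 1).

In particular, the largest value of $KD$ that guarantees convergence has the following order in $N$.

| Timer | Plane | Space | $\mathbb R^m$, $m\ge3$ |
|---|---|---|---|
| $K\tau$ a small constant | $N^{-1/4}$ | $N^{-1/3}$ | $N^{-(m-1)/(2m)}$ |
| $\tau\to0$ | $(\log N)^{-1/2}$ | $N^{-1/6}$ | $N^{-(m-2)/(2m)}$ |

Faster broadcasting thus improves the margin, but cannot make it independent of $N$.

### 1.3 Related Work

Block gradient methods with bounded delays were analyzed by Bertsekas and Tsitsiklis [2] and Tseng [3], and under the PL condition by Yazdani and Hale [4]. The best condition we know that uses only $K$, $N$, and a delay bound is that of Zhou et al. [5]. It allows stepsizes of order $1/(K(1+\sqrt N B))$ for delays of $B$ steps, which corresponds here to a small value of $K\sqrt N(\tau+D)$. For Euclidean delays, Theorem 1 improves this by a power of $N$, and Corollary 1 shows that no further improvement in order is possible. Ubl and Hale [6] give local stepsize rules in terms of blockwise Lipschitz constants.

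The closest lower bound we know is due to Cheung, Cole, and Tao [7]. They stall stochastic coordinate descent on a quadratic by letting an adversary choose which recent updates are read. Our delays are constant and are dictated by geometry, and it is the objective that is chosen adversarially. Tight rates for a common delay on quadratics appear in [8].

Several of our tools are established ones. Prescribing a cycle on roots of unity and then finding an objective that produces it follows Goujaud, Taylor, and Dieuleveut [9]. We also use Wells' extension theorem [10, 11], the random path method for bounding effective resistance [12], and Schoenberg's embedding theorem [13].

### 1.4 Organization

Section 2 states the problem, and Section 3 gives the model. Section 4 proves convergence. Section 5 constructs the matching examples, and Section 6 concludes. The lemmas are proved in the Appendix.

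## 2 Problem Statement and Algorithm Overview

**Notation and Terminology.** We write $[N]=\{1,\dots,N\}$ and use $|\cdot|$ for the Euclidean norm and for cardinality. The operator norm is $\|\cdot\|$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $m$, and $a\asymp b$ means $a\lesssim b\lesssim a$. "Large $N$" means $N\ge N_0(m)$.

### 2.1 Problem Formulation

There are $N\ge3$ agents minimizing $L:\mathbb R^n\to\mathbb R$. Agent $i$ updates the block $x_i$ of $x=(x_1,\dots,x_N)$, and $\nabla_iL$ is the corresponding block of the gradient.

**Assumption 1.** The function $L$ is twice continuously differentiable, has a $K$-Lipschitz gradient, and attains its minimum $L^*$. For some $\beta\in(0,K]$, it satisfies $\frac12|\nabla L(x)|^2\ge\beta(L(x)-L^*)$ for all $x$.

**Assumption 2.** The agents have positions $p_1,\dots,p_N$ in a cube of diameter $D>0$ in $\mathbb R^m$, where $m\ge2$. A message from $j$ to $i$ takes time $d_{ij}=|p_i-p_j|$.

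**Problem 1.** Given $N$, $D$, and a bound $\tau$ on the time between broadcasts, find the values of $K$ for which the algorithm below always converges under Assumptions 1 and 2.

We set $\sigma=\min\{\tau,D\}$ and

$$\Gamma=D\,\alpha_m(N)+\sqrt{\sigma D}\,N^{\frac{m-1}{2m}},\qquad 
\alpha_m(N)=\begin{cases}\sqrt{\log N},&m=2,\\ N^{1/2-1/m},&m\ge3.\end{cases}$$

Note that $\Gamma\ge D$.

### 2.2 Mathematical Framework

Agent $i$ stores a vector $\eta^i\in\mathbb R^n$, which we call its *view*, and follows $\dot x_i=-\nabla_iL(\eta^i)$. All agents broadcast their blocks at common times $t_k$, where

$$0<\tau_{\min}\le t_{k+1}-t_k\le\tau .$$

At time $t_k+d_{ij}$, agent $i$ overwrites $\eta^i_j$ with $x_j(t_k)$. When all delays vanish, this is Algorithm 1 of [1] with $\tau_{\max}=\tau$.

## 3 Hybrid System Model

The blocks and the timer flow, the timer jumps at broadcasts, and the views jump at arrivals. It is convenient to eliminate the messages in transit from the state. Let $\bar x(t)=x(t_k)$ for $t\in[t_k,t_{k+1})$. For any point $z$ of the cube, define the view of an observer at $z$ by

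$$\eta^z_j(t)=\bar x_j\bigl(t-|z-p_j|\bigr).$$

Then $\eta^i=\eta^{p_i}$, and the dynamics are

$$\dot x_i(t)=-\nabla_iL\bigl(\eta^i(t)\bigr),\qquad t\ge0,\ i\in[N].\tag{1}$$

We index broadcasts by $k\in\mathbb Z$ and take as initial condition any locally Lipschitz history $x$ on $(-\infty,0]$. A constant history means that all agents initially agree. Arbitrary initial views, as allowed in [1], are overwritten within time $\tau+D$, after which (1) applies.

On $[t_k,t_{k+1})$, the right side of (1) is piecewise constant and depends only on samples already taken. Each history and broadcast sequence therefore determines a unique solution, defined for all $t\ge0$.

## 4 Stability Analysis

### 4.1 Two Preliminary Bounds

The first lemma shows that a curve converges if it follows the gradient on average.

**Lemma 1.** Let Assumption 1 hold, let $0<KT\le1/10$, and let $\nu\in\{1,2\}$. For a locally Lipschitz curve $x:[-T,\infty)\to\mathbb R^n$, put

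$$I_\ell=[\ell T,(\ell+1)T),\qquad \|f\|_\ell=\Bigl(\frac1T\int_{I_\ell}|f|^\nu\Bigr)^{1/\nu},\qquad v_\ell=\|\dot x\|_\ell .$$

Suppose that

$$\bigl\|\dot x+\nabla L(x(\ell T))\bigr\|_\ell\le\tfrac1{10}(v_{\ell-1}+v_\ell)\qquad\text{for all }\ell\ge0.\tag{2}$$

Then there is a minimizer $x^*$ such that, for all $t\ge0$,

$$|x(t)-x^*|\le20\,\beta^{-1/2}\bigl(L(x(0))-L^*+Tv_{-1}^2\bigr)^{1/2}e^{-\beta t/2}.$$

*Proof:* See Appendix A.1. ∎

Bounding each agent's gradient error separately loses a factor $\sqrt N$. We instead compare all agents through one weighted network of observers.

**Lemma 2.** Under Assumption 2, there is a finite list of pairs $\{z,z'\}$ of points of the cube, with weights $w_{zz'}>0$, such that

$$|f(p_i)-f(p_1)|^2\le\sum w_{zz'}|f(z)-f(z')|^2\tag{3}$$

for every $i\in[N]$ and every real function $f$ on the cube, and

$$\sum w_{zz'}|z-z'|\bigl(|z-z'|+\sigma\bigr)\lesssim\Gamma^2.\tag{4}$$

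*Proof:* See Appendix A.1. ∎

### 4.2 Global Exponential Convergence

**Theorem 1.** There is $c_m>0$ with the following property. Let Assumptions 1 and 2 hold, let $K(\tau+\Gamma)\le c_m$, and put $T=2(\tau+D)$. Then every solution of (1) converges to a minimizer $x^*$, and

$$|x(t)-x^*|\le20\,\beta^{-1/2}\Bigl(L(x(0))-L^*+T\operatorname*{ess\,sup}_{[-T,0]}|\dot x|^2\Bigr)^{1/2}e^{-\beta t/2}.$$

*Proof:* We verify (2). Write $\dot x=-\nabla L(\eta^1)-e$, where $e_i=\nabla_iL(\eta^i)-\nabla_iL(\eta^1)$.

For $t\in I_\ell$, block $j$ of $\eta^1(t)-x(\ell T)$ has norm at most $\int_{I_{\ell-1}\cup I_\ell}|\dot x_j|$. Minkowski's inequality gives

$$|\eta^1(t)-x(\ell T)|\le T(v_{\ell-1}+v_\ell).\tag{5}$$

Next, apply (3) to each scalar component of $z\mapsto\nabla_iL(\eta^z(t))$, and sum over components and over $i$. The weights do not depend on $i$, so the right sides combine into differences of full gradients. Hence

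$$|e(t)|\le K\,\mathcal N(t),\qquad \mathcal N(t)^2:=\sum w_{zz'}|\eta^z(t)-\eta^{z'}(t)|^2.$$

Let $\Delta^k=x(t_k)-x(t_{k-1})$. Let $J_{zz'j}\subset[0,D]$ be the interval between $|z-p_j|$ and $|z'-p_j|$, closed on the left and open on the right. Its length is at most $|z-z'|$, and

$$\eta^z_j(t)-\eta^{z'}_j(t)=\pm\sum_k\Delta^k_j\,\mathbf 1\{t-t_k\in J_{zz'j}\}.\tag{6}$$

For $t\in I_\ell$, every contributing $k$ has $[t_{k-1},t_k]\subset I_{\ell-1}\cup I_\ell$.

*Case $D\le\tau$.* Take $\nu=1$. By (6) and the triangle inequality,

$$\mathcal N(t)\le\sum_k\Bigl(\sum_{\{z,z'\},\,j}w_{zz'}|\Delta^k_j|^2\,\mathbf 1\{t-t_k\in J_{zz'j}\}\Bigr)^{1/2}.$$

The $k$th term is supported on $[t_k,t_k+D]$. By Cauchy–Schwarz and (4) with $\sigma=D$, its integral is at most

$$\Bigl(D\sum w_{zz'}|z-z'|\Bigr)^{1/2}|\Delta^k|\lesssim\Gamma|\Delta^k|.$$

Summing over the contributing $k$ gives $\|\mathcal N\|_\ell\lesssim\Gamma(v_{\ell-1}+v_\ell)$.

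*Case $\tau<D$.* Take $\nu=2$. The intervals $[t_{k-1},t_k]$ that contribute to (6) at a given time have total length at most $|z-z'|+\tau$. Therefore

$$|\eta^z_j(t)-\eta^{z'}_j(t)|^2\le\bigl(|z-z'|+\tau\bigr)\sum_k\mathbf 1\{t-t_k\in J_{zz'j}\}\int_{t_{k-1}}^{t_k}|\dot x_j|^2.$$

Each indicator has time integral at most $|z-z'|$. Integrating over $I_\ell$ and using (4) with $\sigma=\tau$ again gives $\|\mathcal N\|_\ell\lesssim\Gamma(v_{\ell-1}+v_\ell)$.

In both cases, (5) shows that the left side of (2) is $\lesssim K(\tau+\Gamma)(v_{\ell-1}+v_\ell)$. For small $c_m$, Lemma 1 applies. ∎

### 4.3 Two Cases Without Dependence on $N$

**Proposition 1.** Let Assumption 1 hold and let $K(\tau+D)\le1/60$. Every solution satisfies $|x(t)-x^*|=O(e^{-\beta t/2})$ for some minimizer $x^*$ in each of the following cases.

(a) Every message, including an agent's message to itself, is applied exactly $D$ time units after its broadcast.

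(b) Assumption 2 holds, $L$ is quadratic, and $D\le\tau_{\min}$.

*Proof:* Take $T=2(\tau+D)$ and $\nu=1$. In (a), all views coincide, so $e=0$ and (5) gives (2).

In (b), shift time so that $t_0=0$, and let $Q=(Q_{ij})$ be the Hessian in block form. On $[t_k,t_{k+1})$ we have $\eta^i_j=x_j(t_k)-\Delta^k_j\mathbf 1\{t-t_k<d_{ij}\}$. Integration yields

$$\Delta^{k+1}=-(t_{k+1}-t_k)\nabla L(x(t_k))+\widetilde Q\Delta^k,\qquad\widetilde Q=(d_{ij}Q_{ij}).$$

Schoenberg's theorem [13] states that the square root of a Euclidean metric embeds isometrically in Hilbert space. Hence $d_{ij}=|a_i|^2+|a_j|^2-2\langle a_i,a_j\rangle$ for vectors with $a_1=0$, so that $|a_i|^2\le D$. The matrix $(\langle a_i,a_j\rangle Q_{ij})$ equals $\Psi^\top(Q\otimes I)\Psi$, where $\Psi x=(x_j\otimes a_j)_j$, and thus has norm at most $KD$. It follows that $\|\widetilde Q\|\le4KD$.

The piecewise linear interpolant of the samples therefore satisfies (2), since $K(T+4D)\le1/10$. By Lemma 1, the samples converge at the stated rate. So do the views and, by (1), the solution. ∎

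## 5 Limits of Robustness to Propagation Delays

### 5.1 The Target Orbit

Until the statement of Theorem 2, we rescale time so that the cube is $[0,1]^m$ and $D=\sqrt m$. Put

$$h=1/\lfloor N^{1/m}\rfloor,\qquad\Lambda=\{h,2h,\dots,1\}^m.$$

The *grid placement* has one agent at each point of $\Lambda$ and the remaining agents anywhere in the cube. We identify the grid agents with their positions. Each block lies in $\mathbb R^2$, which we identify with $\mathbb C$. Inner products and derivatives are the real ones.

Take $t_k=k\tau$ and

$$M=\bigl\lceil4(1+\sqrt m/\tau)\bigr\rceil,\qquad\theta=2\pi/M\asymp\sigma,\qquad\zeta=e^{\theta\sqrt{-1}}.$$

We will choose $S\subset\Lambda$ and arrange that $x_j(k\tau)=\zeta^k$ for all $j\in S$. Along this orbit, the view of agent $i$, restricted to $S$, is

$$y^i(t)=\bigl(\zeta^{k_{ij}(t)}\bigr)_{j\in S},\qquad k_{ij}(t)=\bigl\lfloor(t-d_{ij})/\tau\bigr\rfloor .$$

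These views form a finite subset $E_i$ of the convex set $\Omega=\{y\in\mathbb C^S:|y_j|\le1\text{ for all }j\}$. A time $t$ is *active* if $t-s\in\tau\mathbb Z$ for some $s\in[1/4,1/2]$.

### 5.2 Separation of Views

We first show that a change of position cannot be concealed by a shift in time.

**Lemma 3.** There is $c_0=c_0(m)\in(0,1/32]$ with the following property. Let $p,p'\in[0,1]^m$ be distinct, let $s\in[1/4,1/2]$, and let $\lambda\in\mathbb R$. Then there is a ball $B\subset[0,1]^m$ of radius $c_0$, with center $z_0$ satisfying $|z_0-p|=s$, on which

$$\bigl||z-p'|-|z-p|-\lambda\bigr|\ge c_0|p-p'|\qquad\text{and}\qquad\Bigl|\frac{\partial}{\partial z_1}|z-p|\Bigr|\ge c_0 .$$

*Proof:* See Appendix A.2. ∎

Call a nonempty set $S$ *spread* if every ball of radius $c_0$ inside the cube contains at least $c_1|S|$ of its points. Here $c_1=c_1(m)>0$ is small enough for the two choices of $S$ made below. Define

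$$r=\sqrt{Nh(h+\sigma)}\asymp N^{1/2-1/m}+\sqrt\sigma\,N^{\frac{m-1}{2m}},$$

and note that $1\lesssim r\lesssim\sqrt N$.

**Lemma 4.** (a) If $S$ is spread and $i,l\in S$ satisfy $d_{il}\ge2\tau/c_0$, then $|y^i(t)-y^l(t')|\gtrsim\sqrt{|S|}\,d_{il}$ for all $t,t'$.

(b) For large $N$, there is a spread set $S\subset\Lambda$ with $|S|\asymp N$ such that $|y^i(t)-y^l(t')|\gtrsim r$ for all distinct $i,l\in S$, all active $t$, and all $t'$.

*Proof:* See Appendix A.2. ∎

### 5.3 Construction of the Objective

Fix $\mu$ with $0<\mu\tau<2$. We will perturb the quadratic $\frac\mu2\sum_j|x_j-b|^2$, where

$$b=\zeta^{-1}+\frac{1-\zeta^{-1}}{\mu\tau}.$$

With this center, an unperturbed gradient step of length $\tau$ takes $\zeta^{-1}$ to $1$. The next lemma supplies the additional force that keeps an agent on the orbit.

**Lemma 5.** Let $S$ be spread. For each $i\in S$ there is a real polynomial map $G_i:\mathbb C^S\to\mathbb C$, depending only on the entries $y_j$ with $1/4\le d_{ij}\le1/2$, with the following properties.

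(a) For every $k\in\mathbb Z$,
$$\int_{k\tau}^{(k+1)\tau}G_i(y^i(t))\,dt=\zeta^{k+1}-\zeta^k+\mu\tau(\zeta^k-b).$$

(b) The map $G_i$ and its derivative vanish at $y^i(t)$ for inactive $t$, and at every vector whose entries are all equal.

(c) For $a=0,1,2$, the $a$th derivative of $G_i$ has norm $\lesssim(1+\mu)|S|^{-a/2}$ on $\Omega$.

*Proof:* See Appendix A.2. ∎

The separation of views lets us combine these forces in one function.

**Lemma 6.** Let $\epsilon>0$, and let $P_i$, $i\in S$, be real polynomials with $\|\nabla^2P_i\|\le\epsilon$ on $\Omega$. Suppose that for all $i\ne l$, $y\in E_i$, and $y'\in E_l$, one of the following holds:

(i) the values $P_i(y)$, $\nabla P_i(y)$, $P_l(y')$, and $\nabla P_l(y')$ all vanish;

(ii) $|P_i(y')-P_l(y')|\le\epsilon|y-y'|^2$ and $|\nabla P_i(y')-\nabla P_l(y')|\le\epsilon|y-y'|$.

Then there is a $C^\infty$ function $P:\mathbb C^S\to\mathbb R$ with $\|\nabla^2P\|\lesssim\epsilon$ everywhere, such that $\nabla P$ is constant and equal to $\nabla P_i(y)$ near each $y\in E_i$.

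*Proof:* See Appendix A.2. ∎

### 5.4 Attracting Cycles and the Delay Margin

The following statements use the original units of time.

**Theorem 2.** Let $m\ge2$, let $N$ be large, and let $\tau,D>0$ and $0<\mu\tau<2$. Consider the grid placement in a cube of diameter $D$, with broadcasts at $t_k=k\tau$. There is a $C^\infty$ function $L:\mathbb R^{2N}\to\mathbb R$ with

$$\sup_x\|\nabla^2L(x)-\mu I\|\lesssim\frac{1+\mu D}{\Gamma}\tag{7}$$

for which (1) has a nonconstant periodic solution. This solution exponentially attracts all solutions with sufficiently close histories. If $D\le\tau$, it is reached in finite time from a constant history.

*Proof:* The statement is invariant under rescaling time, so we use the normalization of Section 5.1. Put $A=1+\mu$. We first find $S$ and polynomials $P_i$ that satisfy the hypotheses of Lemma 6 with $\epsilon\lesssim A/\Gamma$, and for which

$$\nabla_iP_i=-G_i.\tag{8}$$

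*Case 1: $m\ge3$, or $m=2$ and $r\ge\sqrt{\log N}$.* Here $\Gamma\asymp r$. Take $S$ from Lemma 4(b), and set

$$P_i(y)=-\langle y_i,G_i(y)\rangle.$$

Since $G_i$ does not depend on $y_i$, (8) holds. On $\Omega$, Lemma 5(c) gives

$$|P_i|+|\nabla P_i|\lesssim A,\qquad\|\nabla^2P_i\|\lesssim A/\sqrt N\lesssim A/r.$$

Consider $y=y^i(t)$ and $y'=y^l(t')$ with $i\ne l$. If both times are inactive, (i) holds by Lemma 5(b). Otherwise $|y-y'|\gtrsim r\gtrsim1$, and (ii) holds with $\epsilon\asymp A/r$.

*Case 2: $m=2$ and $r<\sqrt{\log N}$.* Here $\Gamma\asymp\sqrt{\log N}$. Since $r^2\ge\sigma\sqrt N$, we have $\tau=\sigma\le N^{-1/2}\log N$.

Choose a multiple $H$ of $h$ with $H\asymp N^{-1/4}$, and let $S=H\mathbb Z^2\cap(0,1]^2$. This set is spread, $|S|\asymp H^{-2}$, and $\tau=o(H)$. By Lemma 4(a),

$$|y-y'|\gtrsim d_{il}/H\ge1\qquad\text{for }y\in E_i,\ y'\in E_l,\ i\ne l.\tag{9}$$

Put $R=H^{3/4}$. Define $\varphi_{ii}=1$ and, for $j\ne i$,

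$$\varphi_{ij}=\max\Bigl\{0,\frac{\log(R/d_{ij})}{\log(R/H)}\Bigr\}.$$

Then $\sum_j\varphi_{ij}\lesssim(R/H)^2=H^{-1/2}$. For neighboring points $i,l$ of $S$, the mean value theorem gives

$$\sum_j|\varphi_{ij}-\varphi_{lj}|^2\lesssim\frac1{\log^2N}\sum_{j:\,d_{ij}\le2R}\frac{H^2}{(H+d_{ij})^2}\lesssim\frac1{\log N}.$$

The triangle inequality along a shortest grid path then yields, for all $i,l\in S$,

$$\Bigl(\sum_j|\varphi_{ij}-\varphi_{lj}|^2\Bigr)^{1/2}\lesssim\frac{d_{il}}{H\sqrt{\log N}}.\tag{10}$$

For $j\in S$, obtain $j'\in S$ by moving $\lceil R/H\rceil$ grid steps along the first axis. Move to the right if the first coordinate of $j$ is at most $1/2$, and to the left otherwise. Then $R\le d_{jj'}\le2R$, and $j\mapsto j'$ is at most two-to-one. Set

$$f_j(y)=-\langle y_j-y_{j'},G_j(y)\rangle,\qquad P_i=\sum_j\varphi_{ij}f_j .$$

If $\varphi_{ij}\ne0$, then $d_{ij}<R<1/4$. In that case $j'\ne i$ and $G_j$ does not depend on $y_i$. This proves (8).

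We now check the three bounds needed for Lemma 6.

- On $\Omega$ we have $\|\nabla^2f_j\|\lesssim AH$, so $\|\nabla^2P_i\|\lesssim AH^{1/2}$.
- At any view of any agent, $|y_j-y_{j'}|\le\theta(2R/\tau+1)\lesssim R$. Hence $|P_i|\lesssim ARH^{-1/2}=AH^{1/4}$ at every view.
- For any real vector $\lambda=(\lambda_j)$, we have on $\Omega$
$$\Bigl|\nabla\sum_j\lambda_jf_j\Bigr|\lesssim A|\lambda|+AH\sum_j|\lambda_j|\lesssim A|\lambda| .$$
The first term comes from differentiating $y_j-y_{j'}$, and the second from differentiating $G_j$. By (9) and (10), it follows that $|\nabla P_i(y')-\nabla P_l(y')|\lesssim A|y-y'|/\sqrt{\log N}$.

Since $H^{1/4}\lesssim1/\sqrt{\log N}$ and $|y-y'|\gtrsim1$, the Hessian bound and (ii) hold with $\epsilon\asymp A/\sqrt{\log N}$.

*The orbit.* In either case, take $P$ from Lemma 6 and define

$$L(x)=\frac\mu2\sum_{j\in[N]}|x_j-b|^2+P\bigl((x_j)_{j\in S}\bigr).$$

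Then (7) holds. Let the agents outside $S$ rest at $b$. Suppose that the samples up to time $k\tau$ have their target values. By (8) and $d_{ii}=0$, each $i\in S$ satisfies

$$\dot x_i(t)=-\mu(\zeta^k-b)+G_i(y^i(t))\qquad\text{on }[k\tau,(k+1)\tau).$$

Lemma 5(a) gives $x_i((k+1)\tau)=\zeta^{k+1}$. By induction, we obtain a nonconstant solution of period $M\tau$.

*Attraction.* There are finitely many target views, and $\nabla P$ is constant near each. If the stored samples have sufficiently small errors, the error in $x((k+1)\tau)$ is therefore exactly $1-\mu\tau$ times the error in $x(k\tau)$. Since $|1-\mu\tau|<1$, the errors remain small and decay geometrically. By (1), so do the errors between samples.

*Initial agreement.* Suppose that $D\le\tau$. Start at time $-\tau$ with the constant history $x_j=\zeta^{-1}$ for $j\in S$ and $x_j=b$ otherwise. Until time $0$, every view restricted to $S$ equals $(\zeta^{-1},\dots,\zeta^{-1})$.

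Because $d_{ij}<\tau$ on the grid, this vector equals $y^i(t)$ for $t$ slightly below $0$. By Lemma 5(b), $\nabla P$ vanishes there. The choice of $b$ now gives $x_j(0)=1$ for $j\in S$. Later views use only samples from time $-\tau$ onward, so the solution follows the orbit. Shifting time by $\tau$ completes the proof. ∎

We can now answer Problem 1.

**Corollary 1.** Let $m\ge2$ and let $N$ be large. Let $K^*$ be the supremum of those $K$ for which every solution of (1) converges, for all objectives and placements satisfying Assumptions 1 and 2 and all admissible broadcast sequences. Then, for all $D>0$ and $0<\tau_{\min}\le\tau$,

$$K^*\asymp\frac1{\tau+\Gamma}.$$

The same holds if one allows only the grid placement, broadcasts of period $\tau$, and objectives with $\frac K2I\preceq\nabla^2L\preceq KI$.

*Proof:* Theorem 1 gives the lower bound on $K^*$. For the upper bound, suppose that $K(\tau+\Gamma)\ge C$, where $C=C(m)$ is large.

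If $K\tau\ge2$, take $L=\frac K2|x|^2$. Then $x((k+1)\tau)=(1-K\tau)x(k\tau)$, which does not converge unless $x(0)=0$.

Otherwise $K\Gamma\ge C-2$. Apply Theorem 2 with $\mu=3K/4$. The right side of (7) is at most $K\bigl(1/(C-2)+1/\alpha_m(N)\bigr)$. For large $C$ and $N$, we get $\|\nabla^2L-\mu I\|\le K/4$, as required. ∎

**Example 1.** Take $m=2$, $\mu=1$, $\tau_{\min}=\tau=1/200$, and $D=N^{-1/8}$. For large $N$, Theorem 2 gives an objective whose Hessian is $I+O(N^{-1/8})$ everywhere, on which initially agreeing agents cycle forever. The delays tend to zero, the condition number tends to one, and $K(\tau+D)<1/60$.

By Proposition 1, the same network converges on every quadratic with these Hessian bounds. It also converges on this very objective if every delay, including each self-delay, is increased to $D$.

## 6 Conclusion

For large networks in any fixed dimension $m\ge2$, the quantity $K(\tau+\Gamma)$ determines, up to constants, whether the hybrid algorithm of [1] is guaranteed to converge when messages are used on arrival. A common deadline restores a condition independent of $N$.

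These are worst-case results: the objectives in Theorem 2 depend on the grid and on the timer period. We have not optimized the constants or $N_0(m)$, and we have not determined the margin for agents on a line.

## References

[1] K. R. Hendrickson, D. M. Hustig-Schultz, M. T. Hale, and R. G. Sanfelice. Distributed nonconvex optimization with exponential convergence rate via hybrid systems methods. arXiv:2502.02597, 2025.

[2] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[3] P. Tseng. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM Journal on Optimization*, 1(4):603–619, 1991.

[4] K. Yazdani and M. Hale. Asynchronous parallel nonconvex optimization under the Polyak-Łojasiewicz condition. *IEEE Control Systems Letters*, 6:524–529, 2021.

[5] Y. Zhou, Y. Liang, Y. Yu, W. Dai, and E. P. Xing. Distributed proximal gradient algorithm for partially asynchronous computer clusters. *Journal of Machine Learning Research*, 19, 2018.

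[6] M. Ubl and M. T. Hale. Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes. In *61st IEEE Conference on Decision and Control*, pages 4559–4564, 2022.

[7] Y. K. Cheung, R. Cole, and Y. Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. arXiv:1811.05087.

[8] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8:135–152, 1973.

[11] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235.

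[12] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Annals of Mathematics*, 38:787–793, 1937.

## A Appendix

### A.1 Section 4 Proofs

**Proof of Lemma 1.** Fix $\ell\ge0$. Let $g=|\nabla L(x(\ell T))|$, let $u=v_{\ell-1}$, and let $\delta$ be the left side of (2). Since $v_\ell\le g+\delta$, (2) gives $\delta\le(g+u)/9$ and $v_\ell\le(10g+u)/9$. Hence

$$g\delta\le\frac{g^2}6+\frac{u^2}{18},\qquad v_\ell^2\le\frac{11}{81}(10g^2+u^2).$$

The mean velocity on $I_\ell$ has norm at most $v_\ell$ and is within $\delta$ of $-\nabla L(x(\ell T))$. By smoothness,

$$L(x((\ell+1)T))-L(x(\ell T))\le T\bigl(-g^2+g\delta+v_\ell^2/20\bigr).$$

Put $V_\ell=L(x(\ell T))-L^*+\frac3{20}Tv_{\ell-1}^2$. Substituting the preceding bounds gives

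$$V_{\ell+1}\le V_\ell-\frac T2g^2-\frac T{20}u^2\le(1-\beta T)V_\ell,$$

where the last step uses the PL inequality and $\beta T\le1/10$. In particular, $T\sum_{k\ge\ell}v_k^2\le20V_\ell$.

Group the windows from $I_\ell$ onward into runs of $\lceil1/(\beta T)\rceil$. Each run lasts at most $2/\beta$ and multiplies $V$ by at most $e^{-1}$. By Cauchy–Schwarz on each run, the length of the curve after time $\ell T$ is at most

$$\frac{\sqrt{40V_\ell/\beta}}{1-e^{-1/2}}.$$

The curve therefore has a limit, which is a minimizer because $V_\ell\to0$. For $t\in I_\ell$ we have $V_\ell\le e^{1/10}e^{-\beta t}V_0$, and the stated bound follows. ∎

**Proof of Lemma 2.** We first recall the standard resistance bound for a box. Let $f$ be a function on $\{0,\dots,q\}^m$ with mean $\bar f$, and fix a vertex $a$. Join $a$ to a uniformly random vertex by a simple lattice path that stays within distance $O(1)$ of the straight segment.

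An edge at distance $s\ge1$ from $a$ can be used only if the endpoint lies in a cone of angle $O(1/s)$ with apex $a$. Such a cone contains $O(q^ms^{1-m})$ vertices. Thus an edge at distance $s$ is used with probability $\lesssim(1+s)^{1-m}$. Summing the increments of $f$ along the path, averaging, and applying Cauchy–Schwarz gives

$$|f(a)-\bar f|^2\lesssim\Bigl(\sum_{s=1}^qs^{1-m}\Bigr)\sum_{\text{edges }\{z,z'\}}|f(z)-f(z')|^2.\tag{11}$$

Now rescale the cube to $[0,1]^m$, so that $\sigma\le\sqrt m$. Let $\Lambda_\ell=2^{-\ell}\mathbb Z^m\cap[0,1]^m$, and let $J$ be the least integer with $2^J\ge N^{1/m}$. Let $\ell_0$ be the largest $\ell\in\{0,\dots,J\}$ with $\sqrt m\,2^{-\ell}\ge\sigma$. Put $\rho=\log N$ if $m=2$, and $\rho=1$ otherwise. We use three families of pairs.

1. Join neighboring points of $\Lambda_{\ell_0}$ with weight $\rho$. The contribution to (4) is $\lesssim\rho\,2^{(m-2)\ell_0}\lesssim\alpha_m(N)^2$.
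2. For $\ell_0<\ell\le J$, join each point of $\Lambda_\ell$ to a nearest point of $\Lambda_{\ell-1}$ with weight $2^{(J-\ell)/2}$. These pairs have length at most $\sqrt m\,2^{-\ell}<\sigma$. The contribution is $\lesssim\sigma\sum_{\ell\le J}2^{(m-1)\ell+(J-\ell)/2}\lesssim\sigma N^{1-1/m}$.
3. Join each $p_i$ to a nearest point of $\Lambda_J$ with weight $1$. The contribution is $\lesssim N^{1-2/m}+\sigma N^{1-1/m}$.

This proves (4). Each $p_i$ is connected to $\Lambda_{\ell_0}$ by a chain whose reciprocal weights have bounded sum. Apply Cauchy–Schwarz on the chains of $p_i$ and $p_1$, and apply (11) at their endpoints. This gives (3) up to a factor depending only on $m$. Multiplying all weights by that factor completes the proof. ∎

### A.2 Section 5 Proofs

**Proof of Lemma 3.** By reflection, assume that $p\in[0,1/2]^m$. Let $U$ be the set of unit vectors whose coordinates all lie in $[1/(2\sqrt m),9/10]$. This set contains a spherical neighborhood of $(1,\dots,1)/\sqrt m$. Since $m\ge2$, it lies in no affine hyperplane. By compactness, its width in every direction is $\gtrsim1$.

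The points $p+s\omega$, $\omega\in U$, have coordinates in $[1/(8\sqrt m),19/20]$, and

$$|p+s\omega-p'|^2=s^2+|p-p'|^2+2s\langle\omega,p-p'\rangle.$$

These distances are at most $\sqrt m$. Hence $\psi(z)=|z-p'|-|z-p|-\lambda$ varies by $\gtrsim|p-p'|$ over $p+sU$. Choose $z_0\in p+sU$ with $|\psi(z_0)|\gtrsim|p-p'|$.

Away from $p$ and $p'$ we have $|\nabla\psi(z)|\le2|p-p'|/|z-p|$. Thus $\psi$ is $16|p-p'|$-Lipschitz within distance $1/8$ of $z_0$. Also, the first coordinate of $z_0-p$ is at least $1/(8\sqrt m)$. Both claims follow for sufficiently small $c_0$. ∎

**Proof of Lemma 4.** By periodicity, assume that $|t-t'|\le M\tau/2$. Then

$$|k_{ij}(t)-k_{lj}(t')|\le M/2+\sqrt m/\tau+1\le3M/4,$$

which implies

$$|\zeta^{k_{ij}(t)}-\zeta^{k_{lj}(t')}|\gtrsim\theta\,|k_{ij}(t)-k_{lj}(t')|.\tag{12}$$

Put $u(z)=t-|z-p_i|$ and $u'(z)=t'-|z-p_l|$. For any $s\in[1/4,1/2]$, Lemma 3 gives a ball $B$ on which $|u-u'|\ge c_0d_{il}$.

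(a) For $j\in S\cap B$, the two indices differ by at least $c_0d_{il}/\tau-1\ge c_0d_{il}/(2\tau)$. The hypothesis forces $\tau\le\sqrt m$, so $\theta\asymp\tau$. By (12), each of these $\gtrsim|S|$ entries differs by $\gtrsim d_{il}$, which proves (a).

(b) *Counting on the full grid.* First suppose that $\tau>h$. Consider $i,l\in\Lambda$ with $d_{il}\ge2h/c_0$ and an active time $t$. Choose $s\in[1/4,1/2]$ with $t-s\in\tau\mathbb Z$, so that $u(z_0)\in\tau\mathbb Z$. By continuity, either $u'\le u-h$ throughout $B$ or $u'\ge u+h$ throughout $B$.

For large $N$, there are $\gtrsim h^{1-m}$ grid lines parallel to the first axis that pass within $c_0^2/8$ of $z_0$. On each, take the segment of length $c_0$ centered at the point closest to $z_0$. This segment lies in $B$, and $u$ is monotone on it with slope between $c_0$ and $1$ in absolute value.

For small $h$, the values of $u$ at the extreme grid points of the segment lie on opposite sides of the interval

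$$[u(z_0)-c_0^2/4,\ u(z_0)+c_0^2/4].$$

This interval is centered at a multiple of $\tau$, so it contains $\gtrsim\max\{1,1/\tau\}\asymp1/\sigma$ such multiples. For each multiple $k\tau$, there are adjacent grid points $z,z^+$ on the segment with

$$u(z)\ge k\tau>u(z^+)\ge u(z)-h.$$

If $u'\le u-h$, then $u'(z)<k\tau\le u(z)$, so the indices differ at $z$. If $u'\ge u+h$, then $u'(z^+)\ge k\tau>u(z^+)$, so they differ at $z^+$. Distinct multiples give distinct points because $\tau>h$. By (12), the set $F\subset\Lambda$ on which the two full-grid views differ satisfies

$$|F|\gtrsim h^{1-m}/\sigma\asymp Nh/\sigma\gtrsim\sqrt N.$$

Each agent has at most $NM\lesssim N^2$ full-grid views. The sets $F$ therefore form a family $\mathcal F$ with $O(N^6)$ members. If $\tau\le h$, start instead with $\mathcal F$ empty.

*Choosing $S$.* Fix a partition of the cube into equal subcubes of diameter less than $c_0$. Add to $\mathcal F$ the set of grid points of each subcube. These sets have size $\asymp N$, and every ball of radius $c_0$ inside the cube contains one of them.

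Join two grid points if their distance is less than $2h/c_0$. The resulting graph has maximum degree at most some $\Delta=\Delta(m)$. Mark each point independently with probability $1/2$, and let $S$ consist of the marked points with no marked neighbor.

Every $F\in\mathcal F$ contains at least $|F|/(\Delta+1)^2$ points with pairwise disjoint closed neighborhoods. These points belong to $S$ independently, each with probability at least $2^{-\Delta-1}$. By Chernoff's bound, $|S\cap F|\gtrsim|F|$ except with probability $e^{-c\sqrt N}$, where $c=c(m)>0$. For large $N$, a union bound gives one $S$ that works for every $F\in\mathcal F$.

This set is spread, has size $\asymp N$, and has pairwise distances at least $2h/c_0$. If $\tau\le h$, part (a) gives $|y^i(t)-y^l(t')|^2\gtrsim Nh^2\asymp r^2$. If $\tau>h$, then

$$|y^i(t)-y^l(t')|^2\gtrsim\theta^2|S\cap F|\gtrsim Nh\sigma\asymp r^2.\qquad∎$$

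**Proof of Lemma 5.** Define

$$S^-=\{j\in S:\tfrac14\le d_{ij}\le\tfrac5{16}\},\qquad S^+=\{j\in S:\tfrac7{16}\le d_{ij}\le\tfrac12\}.$$

By Lemma 3 with $s=9/32$ and $s=15/32$, each of the two shells contains a ball of radius $c_0$ inside the cube. Hence $|S^\pm|\gtrsim|S|$.

Let $W(y)$ be the mean of $y_j$ over $S^-$ minus its mean over $S^+$. This linear map has norm $\lesssim|S|^{-1/2}$, and $|W|\le2$ on $\Omega$. We take

$$G_i=|W|^2(\gamma_1W+\gamma_2),$$

with $\gamma_1,\gamma_2\in\mathbb C$ to be chosen. At an inactive time, all entries of $y^i(t)$ in the two shells coincide, so $W=0$. Likewise $W=0$ at vectors with equal entries. This proves (b).

Write $w(t)=W(y^i(t))$. Since $w(t+\tau)=\zeta w(t)$, property (a) holds if

$$\gamma_1\int_0^\tau|w|^2w=\zeta-1+\mu\tau,\qquad\gamma_2\int_0^\tau|w|^2=-\mu\tau b .$$

Both right sides have modulus at most $\theta+\mu\tau\lesssim\sigma(1+\mu)$, where we use $\mu\tau<2$ if $\tau>\sigma$. We will show that

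$$\Bigl|\int_0^\tau|w|^2w\Bigr|\gtrsim\sigma.\tag{13}$$

Since $|w|\le2$, this also gives $\int_0^\tau|w|^2\gtrsim\sigma$. The two equations then have solutions with $|\gamma_1|+|\gamma_2|\lesssim1+\mu$, and (c) follows from the chain rule.

To prove (13), write $w=(1-\zeta^{-1})v$, where $v(t)$ is the average over $(j,l)\in S^-\times S^+$ of

$$\sum_{k_{il}(t)<k\le k_{ij}(t)}\zeta^k.$$

For $t\in[0,\tau)$, each index in this sum satisfies $-1/2<k\tau\le0$. Since $M\tau\ge4$, we have $|k\theta|\le\pi/4$, and so $\operatorname{Re}\zeta^k\ge1/\sqrt2$. Moreover,

$$\int_0^\tau(k_{ij}-k_{il})\,dt=d_{il}-d_{ij}\ge\tfrac18 .$$

Thus $\operatorname{Re}v\ge0$ on $[0,\tau)$ and $\int_0^\tau\operatorname{Re}v\ge1/(8\sqrt2)$. The function $v$ vanishes at inactive times, and the active times in $[0,\tau)$ have measure at most $\sigma$. By Hölder's inequality,

$$\operatorname{Re}\int_0^\tau|v|^2v\ge\int_0^\tau(\operatorname{Re}v)^3\gtrsim\sigma^{-2}.$$

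Multiplying by $|1-\zeta^{-1}|^3\asymp\sigma^3$ proves (13). ∎

**Proof of Lemma 6.** We use Wells' theorem [10] in the form of [11, Theorem 3.4]. Let $E$ be a subset of a Hilbert space, and let values $f$ and vectors $g$ on $E$ satisfy, for some $\kappa>0$ and all $y,y'\in E$,

$$f(y')\le f(y)+\tfrac12\langle g(y)+g(y'),y'-y\rangle+\tfrac\kappa4|y-y'|^2-\tfrac1{4\kappa}|g(y)-g(y')|^2.$$

Then there is a function on the whole space with $\kappa$-Lipschitz gradient whose value and gradient on $E$ are $f$ and $g$.

On $E=\bigcup_iE_i$, set $f(y)=P_i(y)$ and $g(y)=\nabla P_i(y)$ for $y\in E_i$. The hypothesis with $y=y'$ shows that these are well defined. Taylor's theorem for $P_i$ on $\Omega$, together with (i) or (ii) for views of different agents, gives

$$|f(y')-f(y)-\langle g(y),y'-y\rangle|\le\tfrac32\epsilon|y-y'|^2,\qquad|g(y')-g(y)|\le2\epsilon|y-y'|.$$

Wells' condition therefore holds with $\kappa=11\epsilon$. Let $F$ be the resulting extension, and let $F_a$ be its affine Taylor polynomial at $a\in E$.

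Take a smooth radial cutoff $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Its first two derivatives can be bounded independently of the dimension. Since $E$ is finite, we can choose $\delta>0$ so that the balls of radius $2\delta$ around its points are disjoint. Set

$$\widetilde F(y)=F(y)+\sum_{a\in E}\chi\Bigl(\frac{y-a}\delta\Bigr)\bigl(F_a(y)-F(y)\bigr).$$

On the ball around $a$, we have $|F_a-F|\le2\kappa\delta^2$ and $|\nabla F_a-\nabla F|\le2\kappa\delta$. By the product rule, $\nabla\widetilde F$ is $C\kappa$-Lipschitz for an absolute constant $C$. It equals $g(a)$ within distance $\delta$ of $a$. Convolving $\widetilde F$ with a smooth probability density supported in the ball of radius $\delta/2$ gives the required $P$. ∎
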